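# Exact Torque Control and Torque Reflection for Teleoperators with Closed Architecture and Unknown Inner Loops

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robot with closed architecture accepts only a motion command, and its inner loop is hidden. This paper determines when that loop can be cancelled exactly, without force sensors or a model, while the robot is in unknown contact. We consider rigid robots, noise-free continuous-time measurements, and linear inner loops of any finite order with a positive definite derivative gain. During an arbitrarily short initial interval, the contact is assumed to be a smooth finite-dimensional system driven by position, plus constant viscous damping. If the inertia matrix satisfies a condition that we call irreducibility, a single outer loop makes the motor torque equal to any requested torque up to one positive scalar, for almost every choice of its probing points. If the condition fails, the system has an indistinguishable twin, and no outer loop succeeds for both. Almost every serial revolute arm whose first two axes are distinct is irreducible; Cartesian and SCARA robots are not. For irreducible robots, torque-level bilateral controllers can therefore be run unchanged, and static torque is reflected through a scalar rather than an unknown matrix. The construction uses an unbounded gain and infinitely many probes, although its signals stay bounded.

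*Index Terms*—Bilateral control, closed architecture, torque reflection, identifiability, time-varying delay.

## I. Introduction

The theory of bilateral teleoperation is largely a theory of torque-controlled robots, from the scattering approach [1] to the synchronization-based designs [2], [3], [4]. Most industrial robots offer no torque interface. The user specifies a velocity or position command, and an undisclosed inner loop produces the torque.

Wang, Ren, Cheah, Xie, and Lyu [5] redesigned several adaptive tracking controllers for inner PI or PID loops with unknown gains. They suggested that most torque-based adaptive controllers could be treated in this way. Wang, Li, and Jiang [6] carried the program to teleoperators without force sensors and obtained free-motion synchronization under arbitrary bounded time-varying delay.

Three gaps remain. Each controller must be redesigned and analyzed anew. The inner loop must be known to be a decentralized PD or PID loop. Finally, the operator feels the environment torque only through an unknown diagonal matrix, which [6] calls static torque quasi-reflection. This distortion can leave the teleoperator with no equilibrium when it touches two springs (Remark 2). In [6, Remark 5], manufacturers are asked either to disclose the ratios of their gains or to let users disable the integral action. The underlying question is whether the outer loop can recover a true torque interface by itself.

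Inverting a *known* servo to obtain torque control is an established idea [7], [8]. The usual ways of identifying the drives need some information about the external torque. For example, [9] uses free motion with a known payload. The methods in [10] and [11] work in contact, but they use joint torque measurements and directions in which the contact cannot act. When the contact is dynamic and acts on every joint, an error in the inner-loop model resembles a different environment. For a robot with linear dynamics the two cannot be distinguished at all.

This paper shows that the nonlinearity of the robot resolves the ambiguity. A short closed excursion of the joints produces Coriolis and centrifugal torques that leave a trace in the inner loop. For a suitably shaped excursion, this trace is of lower order, and hence much larger, than the trace left by a compliant environment. Its subsequent evolution reveals the inner loop. Under the assumptions of Sec. II, we prove the following.

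1. An irreducible robot in smooth compliant contact can be given an exact torque interface, up to one scalar, in any prescribed time (Theorem 2). The inner loop may have unknown order and unknown coupling between joints.
2. For a reducible robot, no outer loop can guarantee this (Theorem 1). Almost all serial revolute arms with distinct first two axes are irreducible (Proposition 1).
3. A teleoperator made of irreducible robots thereby becomes an open-architecture teleoperator. With gravity compensated, we obtain stability with passive operators and environments, synchronization, and undistorted static torque reflection under unknown bounded time-varying delay (Theorem 3).

Several ingredients have earlier sources. The inverted form of the dynamics comes from [6]. The net effect of fast closed motions is classical in vibrational control [12] and in the theory of geometric phases [13]. Using a nonlinearity to solve an inverse problem is in the spirit of [14], and gains that diverge at a prescribed time follow [15]. To our knowledge, the exact recovery of an inner loop during unknown contact and the criterion for it are new. The results concern exact solvability, and no experiments are reported.

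## II. Dynamics of the Robots, Inner Loops, and Contacts

Each robot is described by

$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=u+\tau \tag{1}$$

$$u=-K_D\dot\psi-K_P\psi-\int_0^tK_I(t-\sigma)\psi(\sigma)\,d\sigma,\qquad \psi=q-q_c \tag{2}$$

where $q\in R^m$ is the joint position, $q_c$ is the position command, and $u$ is the motor torque. For the master, $\tau=\tau_1^*$ is the torque exerted by the operator. For the slave, $\tau=-\tau_2^*$, where $\tau_2^*$ is the torque exerted on the environment. The robot index is omitted whenever only one robot is considered.

We assume that $K_D+K_D^T$ is positive definite. The matrix $K_P$ is arbitrary, and $K_I(\cdot)$ is the impulse response of any finite-dimensional linear time-invariant system. Let $K(s)$ denote the transfer matrix from $\psi$ to $-u$. The *diagonal PID* loop of [6] is the case of constant, diagonal, positive definite $K_D$, $K_P$, and $K_I$.

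The outer loop measures $q$, $\dot q$, and $q_c$ exactly and specifies $\dot q_c$. It knows $m$ but not $M$, $g$, $K$, or $\tau$. We write $e_1,\dots,e_m$ for the standard basis, $\partial_x$ for the derivative with respect to $q$ in the direction $x$, and $\partial_k=\partial_{e_k}$. We assume the following properties, which hold for rigid revolute arms.

*Property 1:* $M$ is symmetric, positive definite, and real analytic on $R^m$. The matrices $M$, $M^{-1}$, and $\partial_kM$ are bounded, and $g$ is smooth and bounded.

*Property 2:* $C$ is formed from the Christoffel symbols. Thus $C(q,x)$ is linear in $x$, and

$$C(q,x)x'=C(q,x')x,\qquad \partial_xM=C(q,x)+C(q,x)^T.$$

It follows that the inertial torque satisfies

$$E[q]:=M\ddot q+C\dot q=\frac{d}{dt}(M\dot q)-C^T\dot q. \tag{3}$$

A contact is called *smooth* if it has the form

$$\dot\eta=F(t,\eta,q),\qquad \tau=f(t,\eta,q)-B(q)\dot q \tag{4}$$

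where $\eta$ has any finite dimension, $F$, $f$, and $B$ are $C^\infty$, $B$ is bounded, and $|F|+|f|\le L(1+|\eta|+|q|)$ on bounded time intervals. It is called *compliant* if, in addition, $B$ is constant. Everything in (4) is unknown, and neither passivity nor stability is required.

Compliant contacts include free motion, smooth nonlinear springs of linear growth, masses behind such springs, viscous joint friction, and smooth voluntary forces of the operator. They exclude rigid constraints, impacts, and Coulomb friction.

*Definition 1:* A causal outer loop with an additional input $w$ *opens* the system at time $t_0$ if there is a constant $c>0$ such that $u(t)=c\,w(t)$ for $t>t_0$, whatever the input $w$.

*Remark 1:* The scalar $c$ is unavoidable. Multiplying $M$, $g$, $K$, and $\tau$ by one positive number changes no measured signal.

*Remark 2:* The controllers in [6] have the static law $\tau_i^*=D_i(q_1-q_2)$, $i=1,2$, with unknown positive diagonal $D_i$. Suppose that $D_1D_2^{-1}$ is not a multiple of the identity. Let $n=[1,\dots,1]^T$, and attach the passive springs $\tau_1^*=(1-n^Tq_1)n$ and $\tau_2^*=(n^Tq_2)n$. An equilibrium would satisfy

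$$q_1-q_2=(1-n^Tq_1)D_1^{-1}n=(n^Tq_2)D_2^{-1}n.$$

The vectors $D_1^{-1}n$ and $D_2^{-1}n$ are linearly independent. Hence $n^Tq_1=1$, $n^Tq_2=0$, and $q_1=q_2$, which is impossible. So the teleoperator has no equilibrium. This obstruction disappears when $D_1$ and $D_2$ are scalars.

## III. Reducible and Irreducible Robots

*Definition 2:* A robot is *reducible* if one of the following holds, and *irreducible* otherwise.

- (R1) There is a constant vector $\xi\ne0$ with $C(q,\xi)=0$ for all $q$.
- (R2) There are nonzero subspaces with $R^m=U\oplus V$ such that $x^TM(q)x'=0$ and $C(q,x)x'=0$ for all $q$, all $x\in U$, and all $x'\in V$.

Under (R2), Property 2 gives $\partial_x(x'^TMx'')=0$ for $x\in U$ and $x',x''\in V$, and likewise with $U$ and $V$ exchanged. The kinetic energy is therefore a sum

$$\mathcal T_U(q_U,\dot q_U)+\mathcal T_V(q_V,\dot q_V) \tag{5}$$

belonging to two independent mechanisms. Condition (R1) holds for every robot with constant inertia and for the vertical axis of a SCARA robot.

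*Theorem 1:* Consider a reducible robot with any inner loop (2), any compliant contact, and any initial state. There is a second system of the same class that produces the same $q$ and $q_c$ under every outer loop, and no outer loop opens both. In case (R1) the second system has the same inertia matrix. In case (R2) one term of (5) is multiplied by a constant.

*Proof:* Suppose that (R2) holds. Let $S$ act as multiplication by $\mu$ on $U$ and as the identity on $V$, where $\mu\ne1$ is close to one. The kinetic energy $\mu\mathcal T_U+\mathcal T_V$ has inertia matrix $S^TM$ and inertial torque $S^TE[q]$. Give this robot the gravitational torque $g$, the inner loop $S^TK$, and the contact $\tau'=S^T(\tau-g)+g$.

The derivative gain is admissible because $\mu$ is close to one. The new equation of motion is (1) multiplied by $S^T$, so the measured signals agree. The motor torque is $u'=S^Tu$. Since $S$ is not scalar, $u$ and $u'$ cannot both be fixed multiples of an arbitrary $w$.

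Now suppose that (R1) holds. By Property 2, $x'^T\partial_x(M\xi)=\xi^TC(q,x)x'$, which is symmetric in $x$ and $x'$. Hence $M\xi=\nabla\phi$ for a smooth function $\phi$ of linear growth. Equation (3) gives

$$\xi^TE[q]=\frac{d^2}{dt^2}\phi(q).$$

Take $\pi(s)=s^2+\pi_1s+\pi_0$ with $\pi_0,\pi_1>0$. Let $\omega$ be the zero-state response of the strictly proper system $\xi^TK(s)/\pi(s)$ to $\psi$. Then

$$\ddot\omega+\pi_1\dot\omega+\pi_0\omega=-\xi^Tu=\xi^T(f-g-B\dot q)-\frac{d^2}{dt^2}\phi(q). \tag{6}$$

Set $u'=u-\xi\omega$ and $\tau'=\tau+\xi\omega$, which leaves (1) unchanged. The torque $u'$ is produced by the inner loop $(I+\xi\xi^T/\pi)K$, which has the form (2) with the same $K_D$.

To see that $\tau'$ is a compliant contact, put $\eta_1=\omega+\phi(q)$ and $\eta_2=\dot\eta_1+\pi_1\omega+\xi^TBq$. By (6),

$$\dot\eta_1=\eta_2-\pi_1\omega-\xi^TBq,\qquad \dot\eta_2=\xi^T(f-g)-\pi_0\omega,\qquad \omega=\eta_1-\phi(q).$$

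These equations contain no velocity, so they can be appended to (4).

Suppose that an outer loop gave $u=cw$ and $u'=c'w$. For $w=\xi\sin t$ we would have $\omega=(c-c')\sin t$. The cosine terms of (6) force $c=c'$, and the sine terms then force $c=0$, a contradiction. ∎

*Remark 3:* If $\xi=e_k$ and the inner loop is diagonal PID, choose $\pi$ proportional to the $k$-th diagonal entry of $sK(s)$. The second inner loop is then also diagonal PID and differs only in one integral gain. So knowing the PID structure does not help for Cartesian or SCARA robots.

*Proposition 1:* Consider a serial arm with $m\ge2$ joints, all revolute, whose first two axes are distinct lines. It is irreducible for all inertial parameters outside a proper algebraic set.

*Proof:* We first show that irreducibility follows if

$$\partial_2M_{11},\dots,\partial_mM_{11}\ \text{ are linearly independent functions.} \tag{7}$$

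Since $\partial_1M=0$, condition (7) says that $\partial_xM_{11}\equiv0$ only when $x$ is a multiple of $e_1$.

Under (R1) we have $\partial_\xi M\equiv0$, so we may take $\xi=e_1$. Then $\partial_2M_{11}=2e_1^TC(q,e_1)e_2=0$, contrary to (7).

Under (R2), write $e_1=x+x'$ with $x\in U$ and $x'\in V$. By (5), $\partial_1M=0$ implies $\partial_xM=\partial_{x'}M=0$. Both vectors are thus multiples of $e_1$, so one of them vanishes, say $x'$. Then $e_1\in U$, and $M_{11}$ is constant along $V$, again contrary to (7).

The Gram determinant of the functions in (7) over $[0,2\pi]^m$ is a polynomial in the inertial parameters. It remains to show that this polynomial is not zero. We use the fact that the only line invariant under all rotations about an axis is that axis.

For each $k\ge2$, axis $k$ differs from axis 1 in some configuration. Otherwise, varying $q_2$ would show that axis 1 is invariant under all rotations about axis 2. In such a configuration, rotations about axis $k$ do not preserve the distance to axis 1. So some point fixed to link $k$ has a squared distance $d_k(q_2,\dots,q_k)$ from axis 1 with $\partial_kd_k\not\equiv0$.

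The function $\partial_kd_k$ has zero mean in $q_k$. It therefore depends on $q_k$, and it depends on no later coordinate. Hence $\partial_2d_2,\dots,\partial_md_m$ are linearly independent. Placing the mass $\epsilon^k$ at the $k$-th point gives $M_{11}=\sum_k\epsilon^kd_k$ and

$$\epsilon^{-k}\partial_kM_{11}=\partial_kd_k+O(\epsilon).$$

Thus (7) holds for small $\epsilon>0$. ∎

## IV. Opening the Closed Architecture

Fix $t_0>0$ and points $z_1,\dots,z_{m^2}\in R^m$. Divide $[0,t_0)$ into $m^2$ stages of length $h=t_0/m^2$. In stage $l$, the robot is driven to $z_l$ while performing a sequence of shrinking excursions. We first describe one stage, with time shifted to $[0,h)$ and $z=z_l$.

### A. Joint Velocity Command

Let $r$ be a reference with $r$, $\dot r$, and $\ddot r$ continuous and bounded. Define

$$e=q-r,\qquad \theta(t)=\exp\frac1{h-t},\qquad v=\frac d{dt}(\theta e),$$

and specify the command

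$$\dot q_c=\dot q-(1+|v|^2)v. \tag{8}$$

*Lemma 1:* For any smooth contact and any state at the start of the stage, the solution exists on $[0,h)$. The signals $q,\dot q,\ddot q,\psi,\dot\psi,\eta$, and $u$ are bounded, and $|e|+|\dot e|=O((h-t)^N)$ for every $N$.

*Proof:* Let $\gamma=\dot\theta/\theta=(h-t)^{-2}$ and $\zeta=\dot r-\gamma e$, so that $v=\theta(\dot q-\zeta)$. Put $R(t)=1+\sup_{[0,t]}|v|$. Below, $L$ denotes constants independent of $t$.

Integrating $v$ gives $|\theta e|\le LR$. Moreover, $\dot e=v/\theta-\gamma e$, and $\gamma^a/\theta$ is bounded for every $a\ge0$. Hence $q,\dot q,\zeta$, and $\dot\zeta$ are bounded by $LR$. By (4) and Gronwall's inequality, so are $\eta$ and $\tau$.

Equations (1)–(3) have the inverted form

$$\frac d{dt}(K_D\psi+M\dot q)=C^T\dot q+\tau-g-K_P\psi-K_I*\psi$$

where $K_I*\psi$ is the integral in (2). Gronwall's inequality gives $|\psi|+|K_I*\psi|\le LR^2$.

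Since $\dot\psi=(1+|v|^2)v$, equation (1) becomes

$$M\dot v+Cv=\theta\big[-(1+|v|^2)K_Dv+\delta\big]$$

with

$$\delta=\tau-g-K_P\psi-K_I*\psi-M\dot\zeta-C\zeta+(\gamma/\theta)Mv,\qquad |\delta|\le LR^2.$$

For $\mathcal V=\frac12v^TMv$, Property 2 yields

$$\dot{\mathcal V}\le\theta|v|\,(LR^2-\kappa|v|^3)$$

with $\kappa>0$. When $\mathcal V$ first reaches any level above $\mathcal V(0)$, we have $\dot{\mathcal V}\ge0$ and, by Property 1, $R\le1+L|v|$. The last inequality then bounds that level. Thus $v$ is bounded, and all assertions follow from the preceding estimates and (1). ∎

In particular, the state has a limit at the end of each stage, from which the next stage starts.

### B. Probing Motions

Choose smooth scalar functions $\alpha$ and $\beta$ with compact support in $(0,1)$ such that $\alpha(1/2)=1$ and

$$\int_0^1\sigma^k\alpha\,d\sigma=\int_0^1\sigma^k\beta\,d\sigma=0,\qquad k=0,1,2, \tag{9}$$

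$$\int_0^1\alpha''\beta\,d\sigma=0,\qquad \int_0^1\sigma\alpha''\beta\,d\sigma=1,\qquad \int_0^1(\sigma\alpha)''\beta\,d\sigma=0. \tag{10}$$

For $\alpha$, take the third derivative of a suitable bump function. Then $\beta$ exists because $1,\sigma,\sigma^2,\alpha'',\sigma\alpha''$, and $(\sigma\alpha)''$ are linearly independent.

To verify this, note that the polynomial part of any linear relation vanishes near $0$ and is therefore zero. What remains is $(a_0+a_1\sigma)\alpha''+a_2\alpha'=0$. If $a_0=a_1=0$, then $a_2=0$. Otherwise this is a first-order linear equation for $\alpha'$ with at most one singular point. Since $\alpha'$ vanishes near both endpoints, it would vanish identically, which is false.

The stage is divided into rounds $n=1,2,\dots$. Round $n$ has $2m^2$ consecutive windows of length $3\Delta$, where

$$\Delta=\Delta_n=\frac{2^{-n}h}{6m^2}.$$

There is one window for each pair $a,b\in\{1,\dots,m\}$ and each sign. In local time $t\in[-\Delta,2\Delta]$, the reference is

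$$r=z+p,\qquad p(t)=\Delta^3\rho(t/\Delta),\qquad \rho=\alpha e_a\pm\beta e_b. \tag{11}$$

Since $\ddot r=O(\Delta)$, Lemma 1 applies.

The outer loop records the running integral $y$ of $\psi$. For each $j\ge0$, let $P_j^{\rm pre}$ and $P_j^{\rm post}$ be the polynomials of degree at most $j+6$ that interpolate $y$ at $j+7$ equally spaced points of $[-\Delta,0]$ and $[\Delta,2\Delta]$, respectively. For the window with sign $\pm$, define

$$I^\pm=y(\Delta/2)-P_0^{\rm pre}(\Delta/2),\qquad J_j^\pm=(P_j^{\rm post}-P_j^{\rm pre})^{(j)}(\Delta).$$

Let $G(t)$ be the impulse response of $[sK(s)]^{-1}$, so that $G(0)=0$ and $\dot G(0)=K_D^{-1}$. Put

$$X_{ab}=C(z,e_b)^Te_a,\qquad W_{ab}=\tfrac12\big[\partial_bB(z)e_a-\partial_aB(z)e_b\big].$$

By Property 2,

$$\xi^TX_{ab}=e_a^TC(z,\xi)e_b\quad\text{for all }\xi. \tag{12}$$

*Lemma 2:* For any smooth contact and each fixed $j$, as $n\to\infty$,

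$$-\frac{I^++I^-}{2\Delta^3}=K_D^{-1}M(z)e_a+O(\Delta), \tag{13}$$

$$\frac{J_j^+-J_j^-}{2\Delta^6}=G^{(j+1)}(0)X_{ab}+G^{(j)}(0)W_{ab}+O(\Delta). \tag{14}$$

*Proof:* All estimates are uniform over the windows, because the state is bounded by Lemma 1.

*Step 1 (reduction to exact tracking).* On a window, (1) and (2) give

$$y(t)=y_{\rm fr}(t)+\int_{-\Delta}^tG(t-\sigma)\big(\tau-g-E[q]\big)(\sigma)\,d\sigma \tag{15}$$

where the free response $y_{\rm fr}$ has bounded derivatives of every order. Use (3) and one integration by parts to remove $\ddot q$, and apply Gronwall's inequality to (4). This shows that, on bounded sets, the right side of (15) is Lipschitz in $(q,\dot q)$ in the supremum norm.

During round $n$, at most $12m^2\Delta$ of the stage remains. By Lemma 1, replacing $q$ by $r$ in (15) and (4), with $y_{\rm fr}$ and $\eta(-\Delta)$ kept fixed, changes $y$ by $O(\Delta^N)$ for every $N$. The formula for $J_j^\pm$ amplifies this only by $O(\Delta^{-j})$. We may therefore assume that $q=r$.

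Let $y^0$ and $\eta^0$ be obtained in the same way with $q\equiv z$, and put $d=y-y^0$. The function $y^0$ has bounded derivatives on the whole window and equals $y$ on $[-\Delta,0]$. The function $y$ has bounded derivatives on $[\Delta,2\Delta]$. Taylor's theorem thus gives

$$I^\pm=d(\Delta/2)+O(\Delta^7),\qquad J_j^\pm=d^{(j)}(\Delta)+O(\Delta^7).$$

Absorb $-g$ into $f$, and write $\tilde f=f(t,\eta,r)-f(t,\eta^0,z)$. For $t\ge0$,

$$d(t)=\int_0^tG(t-\sigma)\big(\tilde f-B(r)\dot p-E[r]\big)(\sigma)\,d\sigma. \tag{16}$$

We will repeatedly use the following consequence of (9). For any kernel $\Phi$ with bounded third derivative,

$$\int_0^\Delta\Phi(\sigma)p(\sigma)\,d\sigma=O(\Delta^7). \tag{17}$$

*Step 2 (the term $\tilde f$).* On the window, $\eta-\eta^0=O(\Delta^4)$. Linearizing (4) about $(\eta^0,z)$ gives

$$\eta(t)-\eta^0(t)=\int_0^t\Psi(t,\sigma)p(\sigma)\,d\sigma+O(\Delta^7)$$

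where $\Psi$ has bounded derivatives. By (17), $\eta-\eta^0=O(\Delta^7)$ on $[\Delta,2\Delta]$. On that interval, each time derivative of $\tilde f$ is a difference of values of one smooth function at $(t,\eta)$ and $(t,\eta^0)$. Hence $\tilde f$ and all these derivatives are $O(\Delta^7)$ there.

The contribution of $\tilde f$ to $d^{(j)}(\Delta)$ is consequently

$$\int_0^\Delta G^{(j)}(\Delta-\sigma)\tilde f(\sigma)\,d\sigma+O(\Delta^7).$$

Here $\tilde f=f_qp+f_\eta(\eta-\eta^0)+O(\Delta^6)$, with the partial derivatives evaluated along $(\eta^0,z)$. After exchanging the order of integration, the linear terms have the form (17). The whole contribution is $O(\Delta^7)$.

*Step 3 (the inertial term).* Write $C_z(x)=C(z,x)$. Taylor expansion and Property 2 give

$$\begin{aligned}E[r]&=M(z)\ddot p+\big[C_z(p)+C_z(p)^T\big]\ddot p+C_z(\dot p)\dot p+O(\Delta^7)\\&=\frac{d^2}{dt^2}\Big[M(z)p+\tfrac12C_z(p)p\Big]+C_z(p)^T\ddot p+O(\Delta^7).\end{aligned}$$

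Integrate the first term by parts twice. By (17) and $p=O(\Delta^3)$, it contributes $O(\Delta^7)$ to $d^{(j)}(\Delta)$. The second term contributes

$$-\Delta^5\int_0^1G^{(j)}\big(\Delta(1-\sigma)\big)\,C_z(\rho)^T\rho''\,d\sigma.$$

Half the difference of $C_z(\rho)^T\rho''$ between the two signs is $\alpha\beta''X_{ba}+\alpha''\beta X_{ab}$. Expand

$$G^{(j)}\big(\Delta(1-\sigma)\big)=G^{(j)}(0)+\Delta(1-\sigma)G^{(j+1)}(0)+O(\Delta^2).$$

By (10), $\alpha\beta''$ has zero integral against $1$ and against $1-\sigma$. The corresponding integrals of $\alpha''\beta$ are $0$ and $-1$. Half the difference of the inertial contributions is therefore

$$\Delta^6G^{(j+1)}(0)X_{ab}+O(\Delta^7).$$

*Step 4 (the damping term).* We have $B(r)\dot p=B(z)\dot p+\partial_pB(z)\dot p+O(\Delta^8)$. The first term contributes $O(\Delta^7)$, by integration by parts and (17). The second contributes

$$-\Delta^6G^{(j)}(0)\int_0^1\partial_\rho B(z)\rho'\,d\sigma+O(\Delta^7).$$

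Equation (10) implies $\int_0^1\alpha\beta'\,d\sigma=-\int_0^1\alpha'\beta\,d\sigma=1/2$. Half the difference between the two signs is thus $\Delta^6G^{(j)}(0)W_{ab}+O(\Delta^7)$. This proves (14).

*Step 5 (the first-order response).* Apart from $-M(z)\ddot p$, the forcing in (16) is $O(\Delta^2)$. Since $G=O(\Delta)$ on the window, that part contributes $O(\Delta^4)$ to $d$. Integrating the remaining term by parts twice gives

$$d(t)=-K_D^{-1}M(z)p(t)+O(\Delta^4).$$

Setting $t=\Delta/2$ and averaging over the two signs proves (13). ∎

### C. Torque Interface

Suppose that the contact is compliant, so that $W_{ab}=0$. Taking limits in Lemma 2, the outer loop knows at time $t_0$ the quantities

$$A_l=K_D^{-1}M(z_l),\qquad Z^j_{lab}=G^{(j+1)}(0)X_{ab}(z_l).$$

It first solves the following linear equations for $Q\in R^{m\times m}$, for all values of the indices:

$$QA_l=(QA_l)^T,\qquad e_k^TQZ^0_{lab}=e_b^TQZ^0_{lak},\qquad \operatorname{tr}Q=1. \tag{18}$$

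It then finds matrices $N_j$ with $N_jQZ^0_{lab}=Z^j_{lab}$ for all $l,a,b$, and sets

$$\hat K(s)=\Big(\sum_{j\ge0}N_js^{-j-1}\Big)^{-1}. \tag{19}$$

The expansion of $\hat K$ at infinity defines $\hat K_D$, $\hat K_P$, and the Taylor coefficients of $\hat K_I(\cdot)$. For $t>t_0$, the command is

$$\dot q_c=\dot q+\hat K_D^{-1}\big(w+\hat K_P\psi+\hat K_I*\psi\big). \tag{20}$$

*Theorem 2:* Let the robot be irreducible, and let $(z_1,\dots,z_{m^2})$ lie outside a Lebesgue null set that depends only on $M$. Consider any $t_0>0$, any inner loop (2), any initial state, and any contact that is compliant on $[0,t_0]$. Then the outer loop given by (8), (11), and (18)–(20) is well defined and opens the system at time $t_0$, with $c=\operatorname{tr}K_D$. The signals $q,\dot q,\ddot q,\dot q_c$, and $u$ are bounded on $[0,t_0]$.

*Proof:* Boundedness follows from Lemma 1.

We next record a fact about an analytic family $\mathcal L(q)$ of linear maps on a space of dimension at most $m^2$. For almost every tuple,

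$$\bigcap_l\ker\mathcal L(z_l)=\bigcap_{q\in R^m}\ker\mathcal L(q). \tag{21}$$

Some tuple satisfies (21), since each new point can be chosen to lower the dimension of the intersection until equality holds. At that tuple, the matrix obtained by stacking the $\mathcal L(z_l)$ has its largest possible rank. A corresponding minor is a nonzero analytic function of the tuple, so it vanishes only on a null set.

Apply (21) to $\xi\mapsto C(q,\xi)$. Since (R1) fails, (12) shows that the vectors $X_{ab}(z_l)$ span $R^m$.

Now write $Q=S^TK_D$. By (12), the homogeneous equations in (18) say that

$$S^TM(q)=M(q)S,\qquad C(q,Sx)x'=C(q,Sx')x\quad\text{for all }x,x' \tag{22}$$

at $q=z_1,\dots,z_{m^2}$. These conditions are linear in $S$ and analytic in $q$. By (21), they hold for all $q$.

The first identity makes $S$ self-adjoint for each inner product $M(q)$. So $S$ is diagonalizable over the reals, and its eigenspaces are $M(q)$-orthogonal for all $q$. If $x$ and $x'$ are eigenvectors with eigenvalues $\mu\ne\mu'$, the second identity gives $(\mu-\mu')C(q,x)x'=0$. If $S$ had two distinct eigenvalues, one eigenspace and the sum of the others would therefore satisfy (R2).

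Hence $S$ is scalar, and every scalar matrix satisfies (22). The unique solution of (18) is $Q=K_D/c$, where $c=\operatorname{tr}K_D>0$.

The vectors $QZ^0_{lab}=X_{ab}(z_l)/c$ span $R^m$. Thus $N_j=c\,G^{(j+1)}(0)$ is the unique solution of its defining equations. Since

$$K(s)^{-1}=\sum_{j\ge0}G^{(j+1)}(0)s^{-j-1}$$

for large $|s|$, we obtain $\hat K=K/c$. The kernel $K_I(\cdot)$ is entire, so its Taylor coefficients determine it. Finally, (20) says that

$$\hat K_D\dot\psi+\hat K_P\psi+\hat K_I*\psi=-w.$$

Substitution into (2) gives $u=cw$. ∎

If the points $z_l$ are drawn independently and uniformly from any ball, the conclusion of Theorem 2 holds with probability one.

A damper attached directly to the end-effector makes $B$ depend on $q$. For the inner loops of [6], this case can also be handled.

*Corollary 1:* Let the robot and the points $z_l$ be as in Theorem 2. Suppose that the inner loop is known to be diagonal PID and that the contact is smooth on $[0,t_0]$. Then the same probing determines $K/c$, so that (20) opens the system, for all gains outside a null set depending on $M$, $B$, and the $z_l$.

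*Proof:* Let $Z^j_{lab}$ again denote the limit in (14). Since $G(0)=0$, the vector $Z^0_{lab}$ is unchanged, and (18) still yields $K_D/c$.

For joint $k$, take the first triple $(l,a,b)$ with $e_k^TZ^0_{lab}\ne0$. Put $x=e_k^TX_{ab}(z_l)\ne0$ and $x'=e_k^TW_{ab}(z_l)$. If $k_D,k_P,k_I$ are the gains of this joint, then

$$\sum_{j\ge0}e_k^TZ^j_{lab}\,s^{-j-1}=\frac{xs+x'}{k_Ds^2+k_Ps+k_I}.$$

The first four coefficients determine $k_P/k_D$ and $k_I/k_D$ unless $-x'/x$ is a root of the denominator. This exception is one nontrivial linear condition on the gains. ∎

*Remark 4:* The outer loop is an ideal one. It uses a gain that diverges at the end of each stage, infinitely many probes, and exact limits. Stopping after round $n$ leaves errors $O(\Delta_n)$ in (13) and (14). We claim no robustness to noise, sampling, or joint flexibility.

*Remark 5:* Some regularity of the contact in time is necessary. Run any deterministic outer loop with a diagonal PID inner loop, and record $\tau(t)$ and $y(t)$. Replace $K_I$ by $K_I'$, and replace the contact by the continuous time function $\tau(t)+(K_I'-K_I)y(t)$. The same data result.

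## V. Bilateral Control with Undistorted Torque Reflection

Let each robot run the outer loop of Sec. IV, which needs no communication. For $t>t_0$, the inputs $w_1$ and $w_2$ may come from any torque-level bilateral controller. As an example, we take the proportional-plus-damping controller of [3], with the classical gain adaptation of [16] as an option:

$$w_i=-\lambda[q_i-q_j(t-T_j)]-b_i\dot q_i,\qquad \dot b_i=\nu|\dot q_i|^2,\qquad \{i,j\}=\{1,2\}. \tag{23}$$

Here $\lambda>0$, $b_i(t_0)>0$, and $\nu\ge0$. The delays $T_j(t)\in[0,\bar T]$ are measurable, and $q_j(t)=q_j(0)$ for $t<0$.

A passive contact torque need not converge, so we state torque reflection for local averages. Fix a continuously differentiable function $\varphi$ with compact support and unit integral, and write $\langle x\rangle(t)=\int\varphi(\sigma)x(t+\sigma)\,d\sigma$.

*Theorem 3:* Suppose that both robots satisfy the hypotheses of Theorem 2, with constants $c_1$ and $c_2$.

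1. For $t>t_0$, whatever the operator and environment do, the teleoperator obeys

$$c_i^{-1}\big[M_i\ddot q_i+C_i\dot q_i+g_i\big]=w_i+(-1)^{i+1}c_i^{-1}\tau_i^*,\qquad i=1,2. \tag{24}$$

   If the inner loops are diagonal PID and $w_i$ is bounded, then $\psi_i$, its derivative, and its integral are bounded.

2. Suppose further that $g_1=g_2=0$ and that the operator and environment are passive, meaning that $\int_{t_0}^t\dot q_1^T\tau_1^*\,d\sigma$ and $-\int_{t_0}^t\dot q_2^T\tau_2^*\,d\sigma$ are bounded above. Use (23) either with $\nu>0$, which requires no knowledge of $\bar T$, or with $\nu=0$ and $b_1,b_2>\lambda\bar T$. Then $\dot q_i\in\mathcal L_2\cap\mathcal L_\infty$, the signals $q_1-q_2$, $b_i$, and $w_i$ are bounded, and

$$\langle\tau_i^*\rangle-c_i\lambda(q_1-q_2)\to0,\qquad \langle\tau_1^*\rangle-\frac{c_1}{c_2}\langle\tau_2^*\rangle\to0 \tag{25}$$

   as $t\to\infty$. In particular, $q_1-q_2\to0$ in free motion.

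*Proof:* Equation (24) is (1) with $u_i=c_iw_i$. For diagonal PID loops,

$$K_{D,i}\ddot y_i+K_{P,i}\dot y_i+K_{I,i}y_i=-c_iw_i.$$

This system is exponentially stable, which proves the first part.

For the second part, consider

$$H=\sum_{i=1}^2\frac1{2c_i}\dot q_i^TM_i\dot q_i+\frac\lambda2|q_1-q_2|^2.$$

The delay terms in $\dot H$ satisfy

$$\big|\dot q_i^T[q_j-q_j(t-T_j)]\big|\le\frac{\bar T}2|\dot q_i|^2+\frac12\int_{t-\bar T}^t|\dot q_j|^2d\sigma.$$

Integrating $\dot H$ and using passivity gives

$$H(t)+\sum_{i=1}^2\int_{t_0}^t(b_i-\lambda\bar T)|\dot q_i|^2d\sigma\le L$$

with $L$ independent of $t$. If $\nu=0$, the stated bounds follow at once. If $\nu>0$, the $i$-th integral equals $(b_i(t)-\lambda\bar T)^2/(2\nu)$ minus a constant. Then $H$ and $b_i$ are bounded, and the adaptation law gives $\dot q_i\in\mathcal L_2$.

By (3), an integration by parts, and $\dot q_i\in\mathcal L_2$, we have $\langle E_i[q_i]\rangle\to0$. Square integrability also makes the oscillation of $q_i$ over intervals of fixed length tend to zero. Hence $\langle w_i\rangle+\lambda(q_i-q_j)\to0$. Averaging (24) now gives (25). ∎

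*Remark 6:* Equation (24) describes an open-architecture teleoperator whose dynamic parameters and contact torques have been divided by $c_i$. This scaling preserves Properties 1 and 2, linear parametrization, and passivity. Any torque-level result that needs only these facts and allows arbitrary initial states therefore applies without redesign. The delay-independent adaptive controller of [4] is one example. If one diagonal entry of $M_i(z_1)$ is known, then $c_i$ follows from $QA_1=M_i(z_1)/c_i$. Dividing $w_i$ by $c_i$ at each robot then makes the reflection ratio in (25) exactly one.

## VI. Conclusion

For rigid robots with exact measurements, linear inner loops of the form (2), and smooth compliant contact during probing, the inertia matrix alone decides whether a closed architecture can be opened. A reducible robot cannot tell its inner loop from its surroundings. An irreducible robot can, up to one scalar and in any prescribed time, because its Coriolis and centrifugal torques cannot be imitated by a compliant contact. This replaces quasi-reflection by undistorted torque reflection and makes torque-level bilateral controllers available without disclosure of the inner loop. The accuracy attainable with bounded gains, noisy samples, and flexible joints remains to be determined.
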